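# Exact Distributed Optimization with Fixed-Resolution Quantizers over Dynamic Multi-Agent Networks: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that optimize over a bandwidth-limited network must quantize what they broadcast. Doostmohammadian and Pequito state that continuous-time gradient tracking converges exactly under logarithmic quantization on switching weight-balanced digraphs. We show that this statement fails, and we replace it by a characterization. For any monotone, possibly discontinuous and time-varying channel, the dynamics converge uniformly and exponentially to the optimizer for small step-sizes if and only if the channel is strongly increasing on average across every cut of the network. A logarithmic quantizer of any coarseness meets this condition on connected networks once its grid drifts, at any speed. This gives exact convergence with explicit rates, without decoder memory or refinement of the resolution. The local costs may be non-convex. We also give time-invariant dynamics that use the original static quantizer and need no agreed phase.

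## I. Introduction

Distributed optimization lets a group of agents train a model or reach a decision without collecting their data in one place. The links between them have limited precision and may change over time. Doostmohammadian and Pequito [1] address both limits with a simple design: continuous-time gradient tracking in which each broadcast passes through a logarithmic quantizer. Their Theorem 1 asserts exact convergence for quantization levels $0<\rho<2$ on finitely many connected weight-balanced topologies, and they leave the rate open. A similar assertion appears in [2]. However, agents in the same quantization cell cannot detect that they disagree. This obstruction is known for consensus [3], [4], and it also invalidates that theorem (Proposition 1).

The established route to exact linear convergence is to quantize increments, store a copy of each neighbor's decoded state, and shrink the quantization step [5]–[8]. These results concern fixed graphs, where no neighbor misses an increment. With a fixed quantizer, known methods generally reach only a neighborhood of the optimizer; see the recent account in [9]. The closest result for direct, memoryless compression is due to Ren et al. [10, Theorems 1 and 3]. It gives exponential convergence on a fixed undirected graph when the compressor is globally Lipschitz and nearly commutes with the eigenvector matrix of the Laplacian. The Lipschitz requirement excludes quantizers.

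This paper makes four contributions. **1.** We give a necessary and sufficient condition on the network and the channel for uniform exponential convergence of the dynamics of [1]. **2.** Under this condition we give an explicit step-size range, convergence for smooth non-convex costs, and rates that cover every cost admitted in [1]. **3.** We show that a drifting logarithmic quantizer is exact for every $\rho>0$, and that binary broadcasts can also be exact. **4.** We obtain exact convergence with time-invariant dynamics and the static quantizer of [1].

Several ingredients are borrowed. The drifting grid is a form of dither, which is classical in control [11] and has been used in randomized form for consensus [12], [13]. Here the dither is common to all agents, and no high-frequency limit is taken. Ordering the states and measuring the flow across cuts follows [14], [15], and the comparison with a path graph goes back to [16]. Small-gain analysis of gradient tracking appears in [17]. The ratio in Section III-D is inspired by push-sum [18].

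## II. Problem Formulation and Assumptions

A network of $n\ge2$ agents seeks to solve
$$\min_{x\in\mathbb R^m} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where only agent $i$ knows $f_i$. For a stacked vector $z=(z_1;\dots;z_n)$, put $\bar z=\frac1n\sum_i z_i$ and $z^\perp=z-\mathbf 1_n\otimes\bar z$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ sums the absolute values of all entries.

**Assumption 1.** Each $\nabla f_i$ is $\gamma$-Lipschitz, and $f^*=\inf f>-\infty$. ∘

In [1] the costs satisfy $\sum_i\nabla^2f_i\succ0$ and $\nabla^2 f_i\preceq\gamma_0I$, and a minimizer is presupposed. Then $\nabla^2f_i\succeq-(n-1)\gamma_0I$, so Assumption 1 holds with $\gamma=(n-1)\gamma_0$.

**Assumption 2.** The weight $w_{ij}(t)\ge0$ with which agent $i$ hears agent $j$ is measurable and locally bounded. The network is weight-balanced: $\sum_jw_{ij}(t)=\sum_jw_{ji}(t)$ for all $i$ and $t$. ∘

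A *cut* is a nonempty proper subset $S$ of the agents. By balance, its weight is the same in both directions:
$$w_S(t)=\sum_{i\in S,\,j\notin S}w_{ij}(t)=\sum_{i\in S,\,j\notin S}w_{ji}(t). \tag{2}$$

**Assumption 3.** A scalar $z$ broadcast at time $t$ is received as $\phi(t,z)$. The *channel* $\phi$ is Borel measurable, bounded on bounded sets, and nondecreasing in $z$. It acts entrywise on vectors. ∘

The channel of [1] is the logarithmic quantizer
$$q(z)=\operatorname{sgn}(z)\exp\Big(\rho\Big[\frac{\log|z|}{\rho}\Big]\Big),\qquad q(0)=0, \tag{3}$$
where $[s]=\lfloor s+\frac12\rfloor$.

**Problem 1.** Determine the networks and channels for which gradient tracking solves (1) exactly and exponentially fast, and find quantizers of fixed resolution among them.

## III. Exact Quantized Optimization over Dynamic Networks

### A. The Dynamics

We study the dynamics of [1] with a general channel and a step-size $\alpha>0$:
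$$\dot x_i=-\sum_jw_{ij}(t)\big(\phi(t,x_i)-\phi(t,x_j)\big)-\alpha y_i, \tag{4}$$
$$\dot y_i=-\sum_jw_{ij}(t)\big(\phi(t,y_i)-\phi(t,y_j)\big)+\tfrac{d}{dt}\nabla f_i(x_i). \tag{5}$$
At the initial time $t_0\ge0$ we require $\sum_iy_i=\sum_i\nabla f_i(x_i)$. The local choice $y_i=\nabla f_i(x_i)$ ensures this, whereas the choice $y=0$ of [1] generally does not. Balance then gives
$$\dot{\bar x}=-\alpha\bar y,\qquad \bar y=\frac1n\sum_i\nabla f_i(x_i). \tag{6}$$

A *solution* is a locally absolutely continuous function that satisfies the equations almost everywhere, with each broadcast scalar $\phi(t,z)$ replaced by a measurable selection from $[\phi(t,z-),\phi(t,z+)]$. The sender and all receivers use the same selection. This includes Carathéodory, Filippov and Krasovskii solutions.

In the variables $x_i$ and $y_i-\nabla f_i(x_i)$, the system is a differential inclusion. Its right-hand side is measurable in time, upper semicontinuous in the state and locally bounded, with nonempty compact convex values. Such an inclusion has a local solution from every point, and solutions can be continued while they stay bounded [19, §7]. Our convergence results hold for every maximal solution.

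**Proposition 1.** For $\phi=q$, every $\rho,\alpha>0$ and every network, there are strongly convex quadratic costs and a solution of (4)–(5) with $y(0)=0$ that does not converge to the optimizer.

*Proof.* Choose distinct $\theta_i\in(e^{-\rho/2},e^{\rho/2})$ and let $f_i(x)=\frac12(x-\theta_i)^2$. Then $q(\theta_i)=1$ and $\nabla f_i(\theta_i)=0$ for all $i$. Hence $x_i\equiv\theta_i$, $y\equiv0$ is a solution, and the agents never agree. ∎

Thus [1, Theorem 1] is false as stated. Step III of its proof assumes that a matrix evaluated at the current state annihilates the optimal state, which need not hold. A sector bound only compares $\phi(t,z)$ with $\phi(t,0)$. The correct condition compares any two values.

**Condition (P).** There are $T,\kappa>0$ such that, for all $t\ge0$, all cuts $S$ and all real $a<b$,
$$\int_t^{t+T}w_S(s)\big(\phi(s,b)-\phi(s,a)\big)\,ds\ \ge\ \kappa\,(b-a).$$

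For $\phi(t,z)=z$ this is the familiar integral connectivity condition [20]. Every time-independent channel that is constant on an interval violates it. When (P) holds, we set
$$\beta=\frac{\kappa}{1+2\kappa},\qquad \lambda=\frac{4\beta}{n^2T},\qquad \Gamma=\sqrt m\,\gamma,\qquad \bar\alpha=\frac{\lambda}{192\,n\Gamma}. \tag{7}$$

### B. Convergence of the Dynamics

Each coordinate of (4) or (5) has the form
$$\dot z_i=-\sum_jw_{ij}(p_i-p_j)+u_i,\qquad p_i\in[\phi(t,z_i-),\phi(t,z_i+)], \tag{8}$$
with $z\in\mathbb R^n$ and a locally integrable input $u$.

At each time, order the agents by decreasing $z_i$, breaking ties by decreasing $p_i$ and then by index. The subscript $(k)$ refers to the $k$th agent in this order. Since $\phi$ is monotone, $p_{(1)}\ge\dots\ge p_{(n)}$ as well. Define the gaps $d_k=z_{(k)}-z_{(k+1)}$ and
$$G(z)=\sum_{k=1}^n\Big(\frac{n+1}2-k\Big)z_{(k)}=\frac12\sum_{k=1}^{n-1}k(n-k)\,d_k .$$

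**Lemma 1.** Under Assumptions 2–3, every solution of (8) satisfies, for almost every $t$,
$$\dot z_{(k)}=J_{k-1}-J_k+u_{(k)}, \tag{9}$$
where $J_0=J_n=0$. For $1\le k<n$, with $S$ the set of the first $k$ agents,
$$0\le w_S\,(p_{(k)}-p_{(k+1)})\le J_k\le w_S\,(p_{(1)}-p_{(n)}). \tag{10}$$
Moreover,
$$\|\dot z\|_1\le-2\dot G+n\|u\|_1. \tag{11}$$

*Proof.* Each $z_{(k)}$ is a Lipschitz function of $z$, so it is locally absolutely continuous. Two such functions have equal derivatives almost everywhere on the set where they agree. Hence $\dot z_{(k)}$ is almost everywhere the velocity of the agent in position $k$. This gives (9) with
$$J_k=\sum_{i\in S}\sum_jw_{ij}(p_i-p_j)=\sum_{i\in S,\,j\notin S}(w_{ji}p_i-w_{ij}p_j).$$
The second equality uses balance. Now (10) follows from (2).

By (9), $\dot G\le-\sum_kJ_k+\frac{n-1}2\|u\|_1$ and $\|\dot z\|_1\le2\sum_kJ_k+\|u\|_1$. Together these give (11). ∎

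The next lemma bounds both the disagreement and the distance traveled. The latter is needed because (5) is driven by the derivative of the gradient. Write
$$\langle g\rangle(t)=\int_0^te^{-\lambda(t-s)}g(s)\,ds .$$

**Lemma 2.** Let Assumptions 2–3 and (P) hold. For a solution of (8), put $R(t)=e^{-\lambda t}\|z^\perp(0)\|_1+2\langle\|u\|_1\rangle(t)$. Then
$$\|z^\perp\|_1\le6R,\qquad \lambda\langle\|z^\perp\|_1\rangle\le6R,\qquad \langle\|\dot z\|_1\rangle\le4nR. \tag{12}$$
If $u=0$, then also
$$\|z^\perp(t)\|_1\le6e^{-2\lambda t}\|z^\perp(0)\|_1,\qquad \int_0^\infty e^{3\lambda t/2}\|\dot z\|_1\,dt\le10n\|z^\perp(0)\|_1. \tag{13}$$

*Proof.* We first show that every gap forces a proportional flow. Fix a window $[t,t+T]$, and let $D_k=\int J_k$ and $U_k=\int|u_{(k)}|$ over this window. We claim that
$$D_k\ge\beta\big(d_k(t)-U_k-U_{k+1}\big),\qquad 1\le k<n. \tag{14}$$
By (9) and the nonnegativity of the $J_l$, throughout the window
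$$z_{(k)}\ge b_0:=z_{(k)}(t)-D_k-U_k,\qquad z_{(k+1)}\le a_0:=z_{(k+1)}(t)+D_k+U_{k+1}.$$
Suppose $a_0<b_0$. No agent enters $(a_0,b_0)$, so by continuity the set $S$ of the first $k$ agents is constant on the window. For $a_0<a<b<b_0$, (10) gives $J_k(s)\ge w_S(s)(\phi(s,b)-\phi(s,a))$. Applying (P) and letting $a\downarrow a_0$ and $b\uparrow b_0$ yields
$$D_k\ge\kappa(b_0-a_0)=\kappa\big(d_k(t)-2D_k-U_k-U_{k+1}\big).$$
This inequality is trivial if $a_0\ge b_0$. Rearranging proves (14).

Next we weight the ordered states by the slowest mode of a path graph. Let
$$\psi_k=\cos\frac{(2k-1)\pi}{2n},\qquad A_k=\sum_{l\le k}\psi_l=\frac{\sin(k\pi/n)}{2\sin(\pi/2n)},\qquad \sigma=4\sin^2\frac{\pi}{2n}\ge\frac8{n^2},$$
and
$$N(z)=\sum_{k=1}^n\psi_kz_{(k)}=\sum_{k=1}^{n-1}A_kd_k.$$
Then
$$\tfrac12\|z^\perp\|_1\le\tfrac2nG\le N\le\|z^\perp\|_1. \tag{15}$$
For the first inequality, write $z^\perp$ as the sum over $k$ of $d_k$ times the centered indicator of the first $k$ agents. That indicator has $1$-norm $2k(n-k)/n$. The second inequality follows from $A_k\ge k(n-k)/n$, a consequence of $\sin\pi s\ge\pi s(1-s)$ on $[0,1]$. The third uses $\sum_k\psi_k=0$ and $|\psi_k|\le1$.

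Since $\psi_k-\psi_{k+1}=\sigma A_k$, (9) gives
$$\dot N\le-\sigma\sum_kA_kJ_k+\|u\|_1\le\|u\|_1.$$
Integrate the first inequality over a window and use (14). Because $\sigma(A_{k-1}+A_k)\le2$ and $\beta<\frac12$,
$$N(t+T)\le(1-\sigma\beta)N(t)+2\int_t^{t+T}\|u\|_1 .$$
Here $1-\sigma\beta\le e^{-2\lambda T}$ and $e^{2\lambda T}<3$. Tile $[0,t]$ by windows backward from $t$, and use $\dot N\le\|u\|_1$ on the remaining piece. This gives
$$N(t)\le3e^{-2\lambda t}N(0)+6\int_0^te^{-2\lambda(t-s)}\|u(s)\|_1\,ds. \tag{16}$$

Thus $N\le3R$, and Fubini's theorem gives $\lambda\langle N\rangle\le3R$. With (15), these prove the first two bounds in (12). By (11), integration by parts and $0\le2G\le nN$,
$$\langle\|\dot z\|_1\rangle\le2e^{-\lambda t}G(0)+2\lambda\langle G\rangle+n\langle\|u\|_1\rangle\le4nR.$$

For $u=0$, the first bound in (13) follows from (15)–(16). The same integration by parts bounds the integral in (13) by
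$$nN(0)+\frac{3\lambda}2\,n\int_0^\infty e^{3\lambda t/2}N\,dt\le10nN(0).\qquad∎$$

Summing over coordinates extends Lemma 2 to states $z_i\in\mathbb R^m$. The time origin may be moved to any $t_0\ge0$ without changing the constants.

For a minimizer $x^*$, write $\delta=(x-\mathbf 1_n\otimes x^*;\,y)$. The Polyak–Łojasiewicz inequality with constant $0<\mu\le\gamma$ is
$$\|\nabla f\|^2\ge2\mu(f-f^*). \tag{17}$$
We can now state the main result.

**Theorem 1.** Let Assumptions 2–3 hold.

*Sufficiency.* Suppose that (P) and Assumption 1 hold and $0<\alpha\le\bar\alpha$. Then every maximal solution of (4)–(5) exists for all $t\ge t_0$, and:

1. $x^\perp\to0$, $y\to0$ and $\nabla f(x_i)\to0$.
2. If $f$ is convex with a nonempty bounded set of minimizers, then $f(x_i(t))-f^*=O(1/t)$.
3. Suppose that (17) holds everywhere, or that $f$ is as in item 2 and (17) holds near its minimizers. Then $\|\delta(t)\|=O(e^{-\alpha\mu t/2})$ for some minimizer $x^*$.
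4. If $f$ is $\mu$-strongly convex, then
$$\|\delta(t)\|\le Ce^{-\nu(t-t_0)}\|\delta(t_0)\|\qquad(t\ge t_0), \tag{18}$$
where $\nu=\alpha\mu/2$ and $C$ depends only on $n,m,\gamma,\mu,\lambda,\alpha$.

*Necessity.* Suppose that, for some $\alpha,C,\nu>0$, (18) holds for all $t_0$, all solutions and all costs of the form $f_i(x)=\frac12\|x-\theta_i\|^2$. Then (P) holds.

*Proof.* **Step I: disagreement.** Take $t_0=0$. Let $K$ denote constants that depend only on $n,m,\gamma,\lambda,\alpha$.

For use in Section III-D, we allow $\nabla f_i(x_i)$ in (5) to be replaced by a locally absolutely continuous signal $g_i$. We assume that $\bar y=\bar g$ and that, for some constant $B\ge0$,
$$\langle\|\dot g\|_1\rangle\le\Gamma\langle\|\dot x\|_1\rangle+Be^{-\lambda t},\qquad \Big\|\bar g-\frac1n\sum_i\nabla f_i(x_i)\Big\|\le Be^{-\lambda t}. \tag{19}$$
For (5) itself, these hold with $B=0$ by (6) and Assumption 1.

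Apply Lemma 2 to $x$ with input $-\alpha y$ and to $y$ with input $\dot g$. Call the resulting functions $R_x$ and $R_y$. Put $X=\|x^\perp(0)\|_1$ and $Y=\|y^\perp(0)\|_1+2B$. From (12), (19) and $\|y\|_1\le\|y^\perp\|_1+n\sqrt m\|\bar y\|$,
$$R_y\le Ye^{-\lambda t}+8n\Gamma R_x,\qquad R_x\le Xe^{-\lambda t}+\frac{12\alpha}{\lambda}R_y+2\alpha n\sqrt m\,\langle\|\bar y\|\rangle .$$
The loop gain $96n\Gamma\alpha/\lambda$ is at most $\frac12$. Therefore
$$R_x\le\Big(2X+\frac{24\alpha Y}{\lambda}\Big)e^{-\lambda t}+4\alpha n\sqrt m\,\langle\|\bar y\|\rangle .$$
Define
$$h=h_0e^{-\lambda t}+24\alpha\Gamma\langle\|\bar y\|\rangle,\qquad h_0=B+\frac{6\gamma}{n}\Big(2X+\frac{24\alpha Y}{\lambda}\Big).$$
Then $Be^{-\lambda t}+\frac{6\gamma}nR_x\le h$ and $R_y\le Kh$. Using (12) and (19) again,
$$\|\bar y-\nabla f(\bar x)\|\le Be^{-\lambda t}+\frac\gamma n\|x^\perp\|_1\le h,\qquad \|x^\perp\|_1+\|y^\perp\|_1\le Kh. \tag{20}$$

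**Step II: descent.** Consider
$$V=f(\bar x)-f^*+\frac\alpha\lambda h^2 .$$
By $\dot{\bar x}=-\alpha\bar y$ and (20),
$$\frac d{dt}f(\bar x)=-\alpha\nabla f(\bar x)^\top\bar y\le-\frac\alpha2\big(\|\nabla f(\bar x)\|^2+\|\bar y\|^2-h^2\big).$$
Also $\dot h=-\lambda h+24\alpha\Gamma\|\bar y\|$ with $24\alpha\Gamma\le\lambda/2$. Hence $\frac d{dt}h^2\le-\lambda h^2+\frac\lambda4\|\bar y\|^2$, and so
$$\dot V\le-\frac\alpha2\big(\|\nabla f(\bar x)\|^2+h^2\big)-\frac\alpha4\|\bar y\|^2. \tag{21}$$
Smoothness gives $\|\nabla f\|^2\le2\gamma(f-f^*)$. Combining this with (20), (21) and the Cauchy–Schwarz inequality,
$$\|x^\perp\|^2+\|y\|^2+f(x_i)-f^*\le KV,\qquad \|\bar x(t)-\bar x(0)\|\le2\sqrt{\alpha tV(0)}. \tag{22}$$
The solution is therefore bounded on bounded intervals, so it exists for all time.

The functions $h$ and $\nabla f(\bar x)$ are square integrable by (21). They are Lipschitz in time because $h$ and $\bar y$ are bounded. Hence they tend to zero, and (20) gives item 1.

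In item 2, $\bar x$ stays in a sublevel set of $f$, which is bounded. By convexity, $f(\bar x)-f^*$ is at most a constant times $\|\nabla f(\bar x)\|$. Since $h$ is bounded, (21) gives $\dot V\le-c_0V^2$ for some $c_0>0$. Thus $V=O(1/t)$, and (22) applies. In particular, $\bar x$ approaches the set of minimizers.

In either case of item 3, (17) holds at $\bar x(t)$ for all large $t$. Since $\alpha\mu\le\lambda/2$, (21) then gives $\dot V\le-\alpha\mu V$. As $\|\dot{\bar x}\|\le K\sqrt V$, the average converges to a minimizer $x^*$ at rate $e^{-\alpha\mu t/2}$. With (22), this proves item 3.

Under strong convexity the same estimates hold from time $0$, and $V(0)\le K\|\delta(0)\|^2$ when $B=0$. This proves item 4.

**Step III: necessity.** Choose $T>0$ with $C\sqrt n\,e^{-\nu T}\le\frac13$, and let $\kappa=e^{-n^3\alpha T}/(12n^2)$. Suppose that (P) fails for these constants. Then there are $t_0$, $S$ and $a<b$ such that, with $\ell=b-a$,
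$$I:=\int_{t_0}^{t_0+T}w_S(s)\big(\phi(s,b)-\phi(s,a)\big)\,ds<\kappa\ell .$$
For the quadratic costs the coordinates decouple. We keep all but one of them at zero and so assume $m=1$. Let $\theta_i=b-\ell/3$ for $i\in S$ and $\theta_i=a+\ell/3$ otherwise. Start from $x_i(t_0)=\theta_i$ and $y(t_0)=0$, and put
$$P(t)=\int_{t_0}^t\|\dot x\|_1,\qquad U(t)=\alpha\int_{t_0}^t\|y\|_1,\qquad k=|S|.$$

Consider times $t\le t_0+T$ with $P(t)\le\ell/12$. Up to such a time, all $x_i$ lie in $(a,b)$ and the agents of $S$ occupy the first $k$ positions. By (10), $\int_{t_0}^tJ_k\le I$. By (9), the gap $d_k$ has therefore decreased by at most $2I+U$. It is the only nonzero gap at $t_0$, so
$$G(x(t_0))-G(x(t))\le\frac{n^2}8(2I+U).$$
Integrating (11) gives $P\le n^2(I+U)$.

The input of the $y$-system is $\dot x$. By (9), $\dot y_{(1)}\le\|\dot x\|_1$ and $\dot y_{(n)}\ge-\|\dot x\|_1$, so $\|y\|_1\le nP$. Consequently
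$$P(t)\le n^2I+n^3\alpha\int_{t_0}^tP .$$
Gronwall's inequality gives $P(t)\le n^2Ie^{n^3\alpha T}<\ell/12$. By continuation, the solution exists and obeys this bound on all of $[t_0,t_0+T]$.

At time $t_0+T$ we thus have $d_k\ge\ell/4$, and hence $\|\delta\|\ge\ell/8$. But $\|\delta(t_0)\|\le\sqrt n\,\ell/3$, so (18) gives $\|\delta(t_0+T)\|\le\ell/9$. This is a contradiction. ∎

The constants involve no upper bound on the weights and no sector or Lipschitz bound on the channel. For the costs admitted in [1], $f$ is strictly convex and has a positive definite Hessian at its minimizer. Item 3 therefore applies with every $0<\mu<\lambda_{\min}(\nabla^2f(x^*))$. For the corrected dynamics, this answers the rate question posed in [1].

### C. Quantizers with a Drifting Grid

Fix $\omega>0$ and $\varrho_0>0$, and define
$$\phi(t,z)=\frac{q(\varrho(t)z)}{\varrho(t)},\qquad \varrho(t)=\varrho_0e^{-\omega t}. \tag{23}$$
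This channel has the same relative error bounds as $q$. Since $q(e^\rho z)=e^\rho q(z)$, it is periodic with period $\tau=\rho/\omega$. Its grid slides but never becomes finer.

**Assumption 4.** There are $c>0$ and $T\ge\tau$ such that, for each cut $S$, every time interval of length $T$ contains an interval of length $\tau$ on which $w_S\ge c$. ∘

Arbitrary switching among finitely many connected weight-balanced digraphs, as in [1], satisfies this for every $\tau$. One takes $T=\tau$ and lets $c$ be the smallest cut weight. The assumption also admits networks that are disconnected at every instant.

**Corollary 1.** Under Assumptions 2 and 4, for all $\rho,\omega>0$, the channel (23) satisfies (P) with $\kappa=c\tau$. Hence Theorem 1 applies. If $T=\tau$ and $\omega\ge c\rho$, then every
$$0<\alpha\le\frac{c}{144\sqrt m\,\gamma\,n^3}$$
is admissible, whatever the value of $\rho$.

*Proof.* For $z\ne0$, we have $\phi(t,z)=z\exp(\rho([s]-s))$ with $s=\rho^{-1}\log(\varrho_0|z|)-t/\tau$. Over any interval of length $\tau$, the quantity $[s]-s$ sweeps $(-\frac12,\frac12]$ uniformly. Thus
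$$\int_t^{t+\tau}\phi(t',z)\,dt'=\tau\,\frac{\sinh(\rho/2)}{\rho/2}\,z ,$$
and the fraction is at least one. The integrand in (P) is nonnegative, so we may restrict it to the interval given by Assumption 4. This yields $\kappa=c\tau$. If $T=\tau$ and $c\tau\le1$, then (7) gives $\lambda\ge4c/(3n^2)$, which proves the last claim. ∎

Connectivity and drift cannot be checked separately. Fix $0<a<b<ae^{\rho/2}$, and switch a connected network off whenever $\phi(t,a)\ne\phi(t,b)$. The network is connected for more than half of each period, yet (P) fails.

The logarithmic scale is not what makes convergence exact. For any period $\tau>0$, consider the drifting uniform quantizer
$$\phi(t,z)=\Delta\Big\lfloor\frac z\Delta+\frac12+\Big\{\frac t\tau\Big\}\Big\rfloor, \tag{24}$$
where $\{\cdot\}$ is the fractional part.

**Corollary 2.** Under Assumptions 2 and 4, the channel (24) satisfies (P) with $\kappa=c\tau$ for every $\Delta>0$. Suppose further that item 4 of Theorem 1 applies with $t_0=0$, that $\sum_jw_{ij}\le\bar w$ for all $i$, and that
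$$\Delta>2\big(\|x^*\|+C\|\delta(0)\|\big),\qquad \tau(\bar w+\alpha)(1+\Gamma)<1 .$$
Then every broadcast scalar is a binary signal that switches at most twice per period.

*Proof.* The identity $\int_0^1\lfloor v+s\rfloor ds=v$ shows that the period average of (24) is $z+\Delta/2$. This gives (P) as before, and the constant $C$ does not depend on $\Delta$.

By (18), every entry $z$ of $x$ or $y$ stays in $(-\Delta/2,\Delta/2)$. The argument of the floor therefore lies in $(0,2)$. By (4)–(5), $|\dot z|\le(1+\Gamma)(\bar w+\alpha)\Delta<\Delta/\tau$. Hence that argument increases strictly within each period. It crosses $1$ at most once and is reset at the end of the period. ∎

### D. Time-Invariant Dynamics with the Static Quantizer

The channel (23) requires the agents to share $\varrho(t)$. They can instead generate it through the static quantizer $q$, at the cost of one more broadcast scalar. Agent $i$ runs
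$$\begin{aligned}
\dot s_i&=-\omega s_i-\sum_jw_{ij}\big(q(s_i)-q(s_j)\big),\\
\dot\xi_i&=-\omega\xi_i-\sum_jw_{ij}\big(q(\xi_i)-q(\xi_j)\big)-\alpha\zeta_i,\\
\dot v_i&=-\omega v_i-\sum_jw_{ij}\big(q(\zeta_i)-q(\zeta_j)\big),\\
\zeta_i&=v_i+s_i\nabla f_i(\xi_i/s_i).
\end{aligned} \tag{25}$$
It starts from $v_i(0)=0$ and arbitrary $s_i(0)>0$ and $\xi_i(0)\in\mathbb R^m$. Its estimate of the optimizer is $\xi_i/s_i$.

**Theorem 2.** Let $\rho,\omega>0$, and let Assumptions 1, 2 and 4 hold with $\tau=\rho/\omega$. Let $0<\alpha\le\bar\alpha$, where $\kappa=c\tau$ in (7). Then every maximal solution of (25) exists for all $t\ge0$ and has $s_i>0$. Items 1–3 of Theorem 1 hold with $\xi_i/s_i$ and $\zeta_i/s_i$ in place of $x_i$ and $y_i$.

*Proof.* Take $\varrho_0=\bar s(0)$ in (23), and put $r=s/\varrho$, $x=\xi/\varrho$ and $y=\zeta/\varrho$. Then $r$ solves (8) with $u=0$ and $\bar r=1$. By (9), each $r_i$ stays between $\min_jr_j(0)>0$ and $\max_jr_j(0)$.

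The pair $(x,y)$ solves (4)–(5) with $\nabla f_i(x_i)$ replaced by
$$g_i=r_i\nabla f_i(x_i/r_i),$$
and $\bar y=\bar g$ because $\bar v\equiv0$. Let $K$ now also depend on the costs and on the state at time $0$. The Lipschitz property of the gradients gives
$$\begin{aligned}
\|g_i-\nabla f_i(x_i)\|&\le K|r_i-1|(1+\|x_i\|),\\
\|\dot g_i\|&\le\gamma\|\dot x_i\|+K|\dot r_i|(1+\|x_i\|).
\end{aligned} \tag{26}$$

To rule out finite escape, let $P=\int_0^t\|\dot x\|_1$ and $Q=\int_0^t\|\dot g\|_1$. Applying (9) to the extreme entries of each coordinate gives $\|y\|_1\le K(1+Q)$. By (11) and (26),
$$P\le K+n\alpha\int_0^t\|y\|_1,\qquad Q\le\Gamma P+K\int_0^t\|\dot r\|_1(1+P).$$
Since $\|\dot r\|_1$ is integrable by (11), Gronwall's inequality bounds $P+Q$ on bounded intervals. Hence the solution is global.

Now move the time origin to some $t_1$, and let $\varepsilon=\|r^\perp(t_1)\|_1$. For $t_2>t_1$, put
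$$M=\sup_{t_1\le t\le t_2}e^{-\lambda(t-t_1)/2}\big(1+\|x(t)\|\big).$$
By (13) and (26), the bounds (19) hold on $[t_1,t_2]$ with $B=K\varepsilon M$. Steps I and II apply on this interval, with
$$\sqrt{V(t_1)}\le K_1+K\varepsilon M .$$
Then (22) gives $M\le K_2+K\varepsilon M$. Here $K_1$ and $K_2$ depend on the state at $t_1$ but not on $t_2$, while $K$ depends on neither time.

By (13), we can fix $t_1$ so large that $K\varepsilon\le\frac12$. Then $M\le2K_2$ for every $t_2$. Thus (19) holds on $[t_1,\infty)$ with one finite $B$, and Step II proves items 1–3 for $(x,y)$.

Finally, $\zeta_i/s_i=y_i/r_i$ and
$$\|\xi_i/s_i-x_i\|\le K|r_i-1|\,\|x_i\|=O(e^{-3\lambda t/2}).$$
Since $\alpha\mu\le\lambda$, this difference does not affect any of the stated rates. ∎

## IV. Application to SVM

Consider the smoothed support vector machine of [1]. Agent $i$ holds points $\chi_j$ with labels $l_j\in\{-1,1\}$ for $j\in\mathcal D_i$. For a classifier $(\mathbf a,b)$ and parameters $C_0,\eta>0$, its cost is
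$$f_i(\mathbf a,b)=\|\mathbf a\|^2+\frac{C_0}{\eta}\sum_{j\in\mathcal D_i}\log\Big(1+e^{\eta(1-l_j(\mathbf a^\top\chi_j-b))}\Big).$$
The Hessian is $2\,\mathrm{diag}(I,0)$ plus a combination of the matrices $(\chi_j;-1)(\chi_j;-1)^\top$ with coefficients in $(0,C_0\eta/4]$. So Assumption 1 holds with
$$\gamma=2+\frac{C_0\eta}{4}\max_i\sum_{j\in\mathcal D_i}\big(1+\|\chi_j\|^2\big).$$

If both labels occur in the network, then $f$ is coercive and its Hessian is positive definite everywhere. It is not strongly convex, because its curvature in $b$ vanishes as $|b|\to\infty$. The second case of item 3 nevertheless applies. Under the hypotheses of Theorem 2, all agents running (25) converge exponentially to the centralized classifier, for every quantization level $\rho>0$.

## V. Conclusion and Future Research

On weight-balanced dynamic networks, condition (P) characterizes the monotone channels through which gradient tracking converges uniformly and exponentially to the optimizer. A static logarithmic quantizer applied directly to the states violates it. A drifting grid restores exact convergence at the same resolution, and the agents can generate the drift themselves.

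Like [1], these results are in continuous time, where the switching instants of a quantized signal carry information. They do not give bit-rate bounds for sampled communication. The effect of finite timing precision and the extension to unbalanced networks remain open.
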